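\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=.8in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\pf}{\noindent\underline{Proof:} }
\def\qed{\mbox{\rule[0pt]{1.3ex}{1.3ex}}\medskip}

\begin{document}
\title{Penalized likelihood estimation of the proportional hazards model with partly interval censoring: efficiency under arbitrarily many active constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the nonnegatively constrained M-spline penalized likelihood estimate of the proportional hazards model from partly interval censored data. Its existing limit theory fixes the number of basis functions and the set of active constraints. We let the number of basis functions grow, with no upper limit, and we allow the baseline hazard to vanish on an arbitrary set. Under rate conditions on the knots and the smoothing parameter, the estimates of the regression coefficients and of the whole cumulative hazard are jointly asymptotically normal and efficient if and only if the fitted penalty is $o_p(\sqrt n)$. Both rate conditions are sharp at every H\"older smoothness $s\in[0,2]$. We also give a consistent variance estimate and conditions under which marginal likelihood smoothing preserves efficiency.
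\end{abstract}

\section{Introduction}
Likelihood inference from interval censored survival times has a large literature. For data that also contain event times, Huang (1999) and Kim (2003) obtained Gaussian limits for the nonparametric maximum likelihood estimate, which is a step function. For smooth estimates, Zhang, Hua and Huang (2010) and Lu et al.\ (2019) proved efficiency of the regression coefficients, Wu, Chambers and Xu (2019) also treated smooth functionals of the hazard, and Hao et al.\ (2022) obtained pointwise limits for current status data. In density estimation, Nickl (2007) and Gach and P\"otscher (2011) proved Donsker theorems for smooth likelihood estimates of a density bounded away from zero. As far as we know, none of the results on smooth estimates allows the true hazard or density to vanish on an unknown set.

Ma, Couturier, Heritier and Marschner (2019; journal version 2022), henceforth MCHM, proposed a maximum penalized likelihood (MPL) method in which the baseline hazard is a combination of $m$ basis functions with nonnegative coefficients. They found that the constraints are often active, and their main result, Theorem 2, is a normal limit that takes this into account. It leaves two difficulties. (i) The number $m$ is fixed and the true hazard lies in the span of the basis, so the result is parametric. (ii) The active set is treated as a fixed set of true zero coefficients. For fixed $m$ this set can remain random, and the limit is then the projection of a normal vector on a cone (Self and Liang, 1987).

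We remove both restrictions. For a baseline hazard of H\"older smoothness $s\in[0,2]$ and smoothing parameter $\lambda$, suppose that
\[
 m\gg n^{1/(2s+2)},\qquad \lambda\ll n^{(s-1)/(s+1)}.
\]
We show that the MPL estimate satisfies an efficient functional central limit theorem exactly when the fitted penalty $\lambda\wh\theta^T\mathbf R\wh\theta$ is $o_p(\sqrt n)$, and that neither exponent can be improved. Nothing is assumed about the active set or about the zero set of the hazard. The number $m$ may exceed $n$, and the knots and $\lambda$ may depend on the data. Inspection times need not have a density or be separated. We do need a positive probability of observing an event exactly; without it the cumulative hazard is in general not $\sqrt n$-estimable.

The likelihood comparison and the inversion of the information operator follow the pattern of Murphy (1994, 1995). The new step is Lemma \ref{loc}. It derives all the score equations of the nonparametric model, up to an explicit penalty term, from the Karush--Kuhn--Tucker (KKT) inequalities, without identifying the active set. Its proof adapts local energy estimates from finite element analysis (Nitsche and Schatz, 1974) to a cone and to a degenerate weight, on a local scale similar to the equivalent bandwidth of Silverman (1984).

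Section \ref{form} defines the estimate, Section \ref{asy} states its asymptotic properties, Section \ref{smo} treats the smoothing parameter and Section \ref{con} concludes. All proofs are in the appendices.

\section{Maximum penalized likelihood formulation}\label{form}
Scale the study period to $(0,1]$. Given a row vector $X$ of $p$ covariates, the event time $Y$ has hazard $h_0(t)e^{X\beta_0}$ on this period and survival function $S_0(t|X)$. For a hazard $h$ we write $H(t)=\int_0^th$, and $H(I)=\int_Ih$ for an interval $I$.

Each individual has a random observation scheme, independent of $Y$ given $X$. It consists of points $0=C_0<\dots<C_N\le1$, with each interval $(C_{j-1},C_j]$ marked as monitored or unmonitored. There are three kinds of observation.
\begin{itemize}
\item If $Y$ falls in a monitored interval, then $(\delta,\delta^I)=(1,0)$ and we see $T=Y$.
\item If $Y$ falls in an unmonitored interval $I=(T,T']$, then $(\delta,\delta^I)=(0,1)$ and we see $I$. Left censoring is the case $T=0$.
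\item If $Y>C_N$, then $(\delta,\delta^I)=(0,0)$ and we see $T=C_N$.
\end{itemize}
The log-likelihood of $\tau=(\beta,h)$ from one individual is
\[
 l(\beta,h)=\delta\{\log h(T)+X\beta\}-e^{X\beta}H(T)+\delta^I\log\{1-\exp(-e^{X\beta}H(I))\}.
\]
We have $n$ independent copies, with empirical mean $P_n$.

Let $\psi_1,\dots,\psi_m$ be the M-splines of a fixed order $d\ge3$ on $[0,1]$, with simple interior knots. The intervals between knots are called cells, and $\Delta$ is the largest cell length. For $h=\sum_u\theta_u\psi_u$ let $J(h)=\int_0^1h''^2=\theta^T\mathbf R\theta$. The MPL estimate $\wh\tau=(\wh\beta,\wh h)$ is any maximizer of
\[
 \Phi(\beta,h)=nP_nl(\beta,h)-\lambda J(h),\qquad \beta\in B,\quad\theta\ge0,
\]
where $B$ is compact and $\lambda\ge0$. A maximizer exists once some individual is right censored at $1$. We put $\mu=\lambda/n$ and $\wh J=J(\wh h)$. Unless stated otherwise, the knots and $\lambda$ may be random.

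\section{Asymptotic properties}\label{asy}
\subsection{Basic formulation}
The following assumptions are in force throughout.
\begin{enumerate}
\item[A1.] $X$ is bounded, its covariance matrix is nonsingular, and $\beta_0$ is interior to $B$.
\item[A2.] $EN<\infty$, and almost surely $P(t\text{ is monitored}\,|\,X)\ge\pi_0>0$ for all $t\in(0,1]$.
\item[A3.] $h_0\ge0$ and $0<H_0(1)<\infty$.
\item[A4.] Every cell has length at least $\Delta/c_0$, for a constant $c_0$.
\end{enumerate}

Let $V$ be the Banach algebra of functions of bounded variation on $(0,1]$, where $\|g\|_V$ is the supremum norm plus the total variation. Let $\mathcal U$ be the unit ball of $\mathbb R^p\times V$. Put $\varphi(z)=1/(e^z-1)$ and $G(t)=X\ba+g(t)$. The score of the path $(\beta+\eps\ba,(1+\eps g)h)$ is
\begin{equation}\label{score}
 \dot l_\tau[\ba,g]=\delta G(T)-e^{X\beta}\int_0^TG\,dH+\delta^I\varphi\{e^{X\beta}H(I)\}\,e^{X\beta}\int_IG\,dH .
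\end{equation}
Write $\dot l_0$ for the score at $(\beta_0,h_0)$. Appendix \ref{appA} constructs a continuously invertible operator $\sigma=(\sigma_1,\sigma_2)$ on $\mathbb R^p\times V$ such that
\begin{equation}\label{info}
 E\,\dot l_0[\ba,g]\,\dot l_0[\ba_1,g_1]=\sigma_1[\ba,g]^T\ba_1+\int\sigma_2[\ba,g]\,g_1\,dH_0 .
\end{equation}
For $(\bc,f)\in\mathcal U$ let $(\ba_{\bc,f},g_{\bc,f})=\sigma^{-1}[\bc,f]$ and $\tilde l[\bc,f]=\dot l_0[\ba_{\bc,f},g_{\bc,f}]$. By (\ref{info}), this score is the efficient influence function of $\bc^T\beta+\int f\,dH$. The paths above preserve the zeros of $h_0$, so knowing these zeros would not lower the efficiency bound.

We call $\wh\tau$ \emph{efficient} if, uniformly over $(\bc,f)\in\mathcal U$,
\begin{equation}\label{eff}
 \bc^T(\wh\beta-\beta_0)+\int f\,d(\wh H-H_0)=P_n\tilde l[\bc,f]+o_p(n^{-1/2}).
\end{equation}
The influence functions form a Donsker class by Lemma \ref{op}. Hence (\ref{eff}) implies that $\sqrt n(\wh\beta-\beta_0,\wh H-H_0)$ converges weakly in $\mathbb R^p\times\ell^\infty[0,1]$ to a centred Gaussian element with the efficient covariance. The delta method then covers predicted survival curves.

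\subsection{Consistency when $\Delta\to0$ and $\mu\to0$}
The first result needs no bound on $\theta$, no upper bound on $m$ and no smoothness of $h_0$.

\begin{theo}\label{t1}
If $\Delta+\mu+\mu\wh J\to0$ almost surely, then $|\wh\beta-\beta_0|+\|\wh H-H_0\|_\infty\to0$ almost surely. The same holds with both limits in probability.
\end{theo}
\pf See Appendix \ref{appC}. \qed

\subsection{Asymptotic normality when $m\to\infty$}
Fix $s\in[0,2]$.
\begin{enumerate}
\item[B1.] $h_0$ has a nonnegative extension to $\mathbb R$ with the following property. There is a constant $L$ such that, for each $t\in[0,1]$, some affine function $\ell_t$ satisfies $\ell_t(t)=h_0(t)$ and $|h_0(t')-\ell_t(t')|\le L|t'-t|^s$ for all $t'\in\mathbb R$.
\item[B2.] $\Delta=o_p(n^{-1/(2s+2)})$ and $\lambda=o_p(n^{(s-1)/(s+1)})$. Equivalently, $(\Delta+\mu^{1/4})^{s+1}=o_p(n^{-1/2})$.
\end{enumerate}
Assumption B1 means boundedness when $s=0$, and it is the usual H\"older condition when $0<s\le1$. For $s>1$ it also forces $h_0'$ to vanish at an end-point where $h_0$ vanishes. The quadratic and log-logistic hazards simulated by MCHM satisfy B1 with $s=2$, and their linear hazard satisfies it with $s=1$. All three vanish at the origin.

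To estimate variances we use a grouped form of the least squares method of Zhang, Hua and Huang (2010). Divide $(0,1]$ into intervals $A_1,\dots,A_k$ of equal $\wh H$-mass. Let $\mathbf s$ be the vector of scores (\ref{score}) at $\wh\tau$ in the $p$ coordinate directions for $\beta$ and in the directions $(0,1_{A_j})$. Put
\[
 \wh{\mathbf v}=\Big(\bc^T,\int_{A_1}f\,d\wh H,\dots,\int_{A_k}f\,d\wh H\Big)^T,\qquad
 \wh\Sigma[\bc,f]=\wh{\mathbf v}^T(P_n\mathbf s\mathbf s^T)^{-1}\wh{\mathbf v}.
\]

\begin{theo}\label{t2}
Assume B1 and B2.\\
(1) If $\lambda\wh J=o_p(n)$, then uniformly over $(\bc,f)\in\mathcal U$,
\[
 \bc^T(\wh\beta-\beta_0)+\int f\,d(\wh H-H_0)=P_n\tilde l[\bc,f]-2\mu\int g_{\bc,f}\,\wh h''^2+o_p(n^{-1/2}+\mu\wh J).
\]
(2) The MPL estimate is efficient if and only if $\lambda\wh J=o_p(\sqrt n)$.\\
(3) In that case $\|\wh h-h_0\|_\infty=o_p(m/\sqrt n)$. If also $k\to\infty$ and $k=o(n^{1/4})$, then $\wh\Sigma[\bc,f]\to E\,\tilde l[\bc,f]^2$ in probability, uniformly over $\mathcal U$.
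\end{theo}
\pf See Appendix \ref{appD}. \qed

So the constraints have no first order effect, however many of them are active. The only possible first order bias comes from the penalty, and its size is governed by a number available from the fit.

\subsection{Sharpness of the rate conditions}
\begin{theo}\label{t3}
Let the knots and $\lambda$ be nonrandom, with $\Delta+\mu\to0$.\\
(1) Let $s\in[0,2]$ and $h_0(t)=2+t^s\sin(\log t)$, with $h_0(0)=2$. Then B1 holds, and efficiency of the MPL estimate implies B2.\\
(2) Let $h_0(t)=(t-1/2)^2$ and $d=3$, with an odd number of equal cells. Then efficiency implies B2 with $s=2$.
\end{theo}
\pf See Appendix \ref{appE}. \qed

Part (2) explains why Theorem \ref{t2} stops at $s=2$: the conditions $m\gg n^{1/6}$ and $\lambda\ll n^{1/3}$ can be necessary even for a polynomial hazard. In particular, the condition $\lambda=o(\sqrt n)$ used for fixed $m$ does not ensure (\ref{eff}) when $m$ grows.

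\section{Smoothing parameter estimation}\label{smo}
The marginal likelihood rule of MCHM, written in terms of $\lambda$, is the equation
\begin{equation}\label{ml}
 2\lambda\wh J=m-\nu .
\end{equation}
Here $\nu=\mathrm{tr}(\mathbf F^{-1}\mathbf Q)$, where $\mathbf F$ and $\mathbf Q$ are the Hessians of $-\Phi$ and $\lambda J$ with the active coordinates deleted. We have $\nu\ge0$ whenever $\mathbf F$ is positive definite. The rule therefore bounds the quantity appearing in Theorem \ref{t2}(2).

\begin{cor}\label{cor}
Under B1, the MPL estimate is efficient in each of the following cases, where the order relations hold in probability.\\
(1) $\lambda=0$ and $m\gg n^{1/(2s+2)}$.\\
(2) $s=2$, $m\gg n^{1/4}$ and $n^{-1/2}\ll\lambda\ll n^{1/3}$.\\
(3) $s=2$, $h_0$ is not affine on $[0,1]$, $n^{1/6}\ll m\ll n^{1/3}$, and $\lambda=o_p(n)$ satisfies $2\lambda\wh J\le m$. This includes any solution $\lambda=o_p(n)$ of (\ref{ml}) with $\nu\ge0$.
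\end{cor}
\pf See Appendix \ref{appF}. \qed

MCHM suggest $m\approx n^{1/3}$. For this or any larger $m$, case (2) shows that every selection rule gives an efficient estimate once its value is truncated to, say, $[n^{-1/4},n^{1/4}]$.

\section{Conclusion}\label{con}
With a growing basis, the constrained MPL estimate is jointly efficient for the regression coefficients and the cumulative baseline hazard, whether or not the hazard has zeros. The rate conditions are sharp, and the remaining condition on the fitted penalty is necessary and sufficient. Our results do not cover data without event times or Gaussian basis functions, and they do not give a pointwise limit law for $\wh h$. We have not proved that (\ref{ml}) has a solution, nor that the Hessian-based variance formula of MCHM is consistent for growing $m$; Theorem \ref{t2}(3) provides an alternative to that formula.

\section*{Appendices}
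\appendix
The letters $c,C$ denote positive constants that may change between occurrences and do not depend on $n$, the knots or $\lambda$. We use these facts from van der Vaart and Wellner (1996, Sections 2.6, 2.7 and 2.10). A uniformly bounded class is Donsker, hence Glivenko--Cantelli, if it is pointwise linearly ordered or consists of monotone functions of one variable. For uniformly bounded classes, the Donsker property is preserved by Lipschitz combinations and by pointwise closed symmetric convex hulls. Probabilities are outer probabilities where necessary.

\section{Score, information operator and KKT conditions}\label{appA}
When $\delta^I=1$ put $z_0=e^{X\beta_0}H_0(I)$ and $\dot z_0=e^{X\beta_0}\int_IG\,dH_0$. An interval $I$ of the scheme contains $Y$ with conditional probability at most $CH_0(I)$. Hence $z_0>0$ almost surely on $\{\delta^I=1\}$, and
\begin{equation}\label{env}
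 E\{\delta^I/H_0(I)\}\le C\,EN<\infty .
\end{equation}
Define
\begin{gather*}
 q(t)=G(t)\{1(t\le T)-\delta^I\varphi(z_0)1_I(t)\}-\delta^I\dot z_0\varphi'(z_0)1_I(t),\\
 \sigma_1[\ba,g]=E\Big\{X^Te^{X\beta_0}\int q\,dH_0\Big\},\qquad \sigma_2[\ba,g](t)=E\{e^{X\beta_0}q(t)\},\\
 \rho(t)=E\big[e^{X\beta_0}\{1(t\le T)-\delta^I\varphi(z_0)1_I(t)\}\big].
\end{gather*}

\begin{lem}\label{op}
(1) $\rho\in V$ and $\inf\rho>0$.\\
(2) If $g_j\in V$ are uniformly bounded and tend to $0$ in Lebesgue measure, then $|\sigma_1[0,g_j]|+\|\sigma_2[0,g_j]-\rho g_j\|_V\to0$.\\
(3) $E\,\dot l_0[\ba,g]^2$ is bounded above and below by positive multiples of $|\ba|^2+\int g^2dH_0$.\\
(4) $\sigma$ is bounded, continuously invertible and satisfies (\ref{info}).\\
(5) $\{\dot l_0[\ba,g]:(\ba,g)\in\mathcal U\}$ is a uniformly bounded Donsker class.
\end{lem}
\pf (1) Condition on $X$ and the scheme, and consider the mean of the braces in $\rho(t)$. It is $S_0(t|X)$ if $t$ is monitored, and $0$ if $t>C_N$. If $t$ lies in an unmonitored interval $(t_1,t_2]$ of positive $H_0$-mass, it is
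\[
 S_0(t_2|X)-\{S_0(t_1|X)-S_0(t_2|X)\}\varphi(z_0)=0 .
\]
If that interval has mass zero, it is $S_0(t|X)$. So $\rho$ is the mean of $e^{X\beta_0}S_0(\cdot|X)$ times the indicator of at most $N$ intervals, which include the monitored ones. Now use A2.

(2) Since $|\varphi^{(j)}(z)|\le Cz^{-j-1}$ for $j\le2$, the expression is at most
\[
 C\int|g_j|\,dH_0+CE\Big\{\delta^IH_0(I)^{-2}\int_I|g_j|\,dH_0\Big\}.
\]
This tends to zero by (\ref{env}) and dominated convergence.

(3) The upper bound follows from the Cauchy--Schwarz inequality. For the last term of (\ref{score}), note that $E\{\delta^I\int_Ig^2dH_0/H_0(I)\}\le C\int g^2dH_0$, because the intervals of a scheme are disjoint. For the lower bound, the observations with $\delta=1$ give
\[
 E\,\dot l_0[\ba,g]^2\ge cE\int F^2dH_0,\qquad F(t)=G(t)-e^{X\beta_0}\int_0^tG\,dH_0 .
\]
By Gronwall's inequality $|G|\le|F|+C\int|F|\,dH_0$, so $\int G^2dH_0\le C\int F^2dH_0$. Finally, A1 gives $EG(t)^2\ge c\{|\ba|^2+g(t)^2\}$.

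(4) Boundedness follows from (1) and (\ref{env}). Differentiating $E_\tau\dot l_\tau[\ba,g]=0$ along the path with direction $(\ba_1,g_1)$ gives (\ref{info}); the scores and their derivatives are bounded along this path. By (2) and Helly's selection theorem, $\sigma$ differs from the invertible operator $(\ba,g)\mapsto(\ba,\rho g)$ by a compact operator. By the Fredholm alternative it suffices to prove injectivity. If $\sigma[\ba,g]=0$, then (\ref{info}) and (3) give $\ba=0$ and $g=0$ $H_0$-almost everywhere. Then $\dot z_0=0$, so $\rho g=\sigma_2[0,g]=0$, and $g=0$ everywhere.

(5) Let $g$ range over the indicators of $(0,t)$ and $(0,t]$. Each of the three terms of $\dot l_0[0,g]$ then ranges over a bounded, linearly ordered class. Taking closed symmetric convex hulls covers the unit ball of $V$, up to a constant factor. The part involving $\ba$ is finite dimensional. \qed

Put $D_n=|\wh\beta-\beta_0|+\|\wh H-H_0\|_\infty$, $r_n=n^{-1/2}+D_n$ and $\mathcal S(f)=P_n\dot l_{\wh\tau}[0,f]$.

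\begin{lem}\label{lin}
If $D_n=o_p(1)$, then uniformly over $(\ba,g)\in\mathcal U$,
\begin{equation}\label{lin1}
 P_n\dot l_{\wh\tau}[\ba,g]=P_n\dot l_0[\ba,g]-\sigma_1[\ba,g]^T(\wh\beta-\beta_0)-\int\sigma_2[\ba,g]\,d(\wh H-H_0)+o_p(r_n)
\end{equation}
and $P_n|\dot l_{\wh\tau}[\ba,g]-\dot l_0[\ba,g]|=O_p(D_n)$. Moreover, for any $b_n=o_p(1)$,
\begin{equation}\label{lin2}
 \mathcal S(f)=\int\rho f(h_0-\wh h)+o_p(r_n)
\end{equation}
uniformly over all $f$ with $\|f\|_V\le1$ that vanish outside some interval of length $b_n$.
\end{lem}
\pf Let $d\Xi=e^{X\beta_0}\{d(\wh H-H_0)+X(\wh\beta-\beta_0)dH_0\}$. Integration by parts gives, uniformly over intervals $A$,
\[
 \int_AG\,d\Xi=O(D_n),\qquad e^{X\wh\beta}\int_AG\,d\wh H-e^{X\beta_0}\int_AG\,dH_0=\int_AG\,d\Xi+O(D_n^2).
\]
The last term of (\ref{score}) has the form $\dot z\varphi(z)$ with $|\dot z|\le Cz$, so it is bounded. On $\{z\ge z_0/2,\ |\dot z|\le Cz\}$ its derivatives of order $j=1,2$ are $O(z_0^{-j})$. Using Taylor's formula when $D_n/z_0$ is small and boundedness otherwise, we get
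\[
 \Big|\dot l_{\wh\tau}-\dot l_0+\int q\,d\Xi\Big|\le CD_n\Big[D_n+\frac{\delta^I}{H_0(I)}\min\Big\{1,\frac{D_n}{H_0(I)}\Big\}\Big],\qquad
 \Big|\int q\,d\Xi\Big|\le CD_n\Big\{1+\frac{\delta^I}{H_0(I)}\Big\}.
\]
By (\ref{env}), the law of large numbers and dominated convergence, the empirical means of these bounds are $o_p(D_n)$ and $O_p(D_n)$ respectively.

For (\ref{lin1}) it remains to show that $(P_n-E)\int q\,d\Xi=o_p(r_n)$, where $\wh\tau$ is held fixed under $E$. Fix $\eps>0$. Outside the event $\{\delta^I=1,H_0(I)<\eps\}$, the function $\int q\,d\Xi$ is a finite sum of products of fixed bounded functions and of values at $T$ or $T'$ of functions of uniformly bounded variation. It thus lies in a fixed Donsker class and tends uniformly to zero, so it contributes $o_p(n^{-1/2})$. The event itself contributes at most $CD_n(P_n+E)\{\delta^I1(H_0(I)<\eps)/H_0(I)\}$. Let $n\to\infty$ and then $\eps\to0$.

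For $f$ as in (\ref{lin2}), parts (3) and (5) of Lemma \ref{op} give $P_n\dot l_0[0,f]=o_p(n^{-1/2})$. Part (2) then reduces (\ref{lin1}) to (\ref{lin2}). \qed

We next record the KKT conditions. We have $\mathcal S(f)=P_n\delta f(T)-\int f\wh h\wh\rho$, where
\[
 \wh\rho(t)=P_ne^{X\wh\beta}\big[1(t\le T)-\delta^I\varphi\{e^{X\wh\beta}\wh H(I)\}1_I(t)\big]\le \bar C:=\sup_{X,\beta}e^{X\beta}.
\]
Call a spline $v$ \emph{feasible} if its $u$th coefficient is nonnegative whenever $\wh\theta_u=0$. The one-sided derivative of $\Phi$ in a feasible direction is nonpositive, that is,
\[
 P_n\{\delta v(T)/\wh h(T)\}-\int v\wh\rho\le2\mu\int\wh h''v''.
\]
It follows that
\begin{align}
 \mathcal S(f)&\le2\mu\int\wh h''v''+\bar C\int(v-f\wh h)&&\text{if $v$ is feasible and $f\wh h\le v$,}\label{k1}\\
 \mathcal S(f)&=2\mu\int\wh h''v''&&\text{if $\pm v$ are feasible and $f\wh h=v$.}\label{k2}
\end{align}
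In particular, $\mathcal S(1)=2\mu\wh J$.

\section{M-spline basis functions}\label{appB}
Let $B_u$ be the B-splines, which are positive multiples of the $\psi_u$, and let $\xi_u$ be their Greville points. Then $\sum B_u=1$, $\sum\xi_uB_u(t)=t$, and $|\xi_u-t|\le d\Delta$ on the support of $B_u$. Let $w=\sum w_uB_u$, let $\Gamma$ be a cell in the support of $B_u$, and let $\|\cdot\|_\Gamma$ be the supremum norm on $\Gamma$. The de Boor--Fix formula (de Boor, 2001, Chapter IX), Markov's inequality for polynomials and A4 give, for $t\in\Gamma$,
\begin{equation}\label{bs}
 |w_u|\le C\|w\|_\Gamma,\qquad |w_u-w(t)|\le C\Delta\|w'\|_\Gamma,\qquad\|B_u^{(j)}\|_\Gamma\le C\Delta^{-j}.
\end{equation}
For a smooth function $\omega$ define the spline $\omega\star w=\sum_u\omega(\xi_u)w_uB_u$. If a spline $y$ has nonnegative coefficients, put $\omega^y=(\omega\star y)/y$, with $\omega^y=\omega$ where $y=0$.

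\begin{lem}\label{spl}
Let $\omega_j$ be the supremum of $|\omega^{(j)}|$ within distance $d\Delta$ of the cell $\Gamma$. On $\Gamma$,
\begin{gather*}
 |(\omega\star w)'-\omega w'|\le C\omega_1\|w\|_\Gamma,\qquad
 |(\omega\star w)''-\omega w''|\le C(\omega_1\|w'\|_\Gamma+\omega_2\|w\|_\Gamma),
\end{gather*}
and $|\omega^y-\omega|\le d\Delta\omega_1$. The variation of $\omega^y$ on the closed cell is at most $C\Delta\omega_1$. The constants depend only on $d$ and $c_0$, and are unchanged if time is rescaled.
\end{lem}
\pf Expand $\omega(\xi_u)$ about $t$ and use (\ref{bs}). In the second derivative the linear term is $\omega'(t)\sum(\xi_u-t)w_uB_u''(t)$. Here $w_u$ may be replaced by $w_u-w(t)$, because $\sum(\xi_u-t)B_u''(t)=0$. This proves the first two bounds. The third holds because $\omega^y(t)$ is an average of nearby values of $\omega$. On an open cell $y$ is identically zero or strictly positive. In the latter case $\omega^y$ is a rational function of bounded degree, so it has a bounded number of monotone pieces, and its variation is at most a constant times its oscillation. \qed

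\section{Proof of Theorem \ref{t1}}\label{appC}
By passing to subsequences it suffices to prove the almost sure statement. Since $z\varphi(z)\le1$,
\begin{equation}\label{Hb}
 0\le2\mu\wh J=\mathcal S(1)\le1-c\wh H(1)P_n1(T=1).
\end{equation}
By A2, $P(T=1)>0$, so eventually $\wh H(1)\le C$. This holds for all knots and all $\lambda$.

Fix an outcome for which the hypothesis and the Glivenko--Cantelli statements below hold. Take any subsequence along which $\wh\beta\to\beta$, $\wh H\to H$ pointwise, and $\wh h\,dt\to\Pi$ weakly on $[0,1]$. We show that $(\beta,H)=(\beta_0,H_0)$. Uniform convergence then follows from monotonicity and the continuity of $H_0$.

Let $\omega$ be smooth. By Lemma \ref{spl}, $\omega^{\wh h}\to\omega$ uniformly. Since $\|\wh h\|_\infty+\|\wh h'\|_\infty\le C\{\wh H(1)+\wh J^{1/2}\}$, the same lemma gives $\mu J(\omega\star\wh h)\to0$. For $\omega\ge0$, (\ref{k2}) therefore yields $P_n\delta\omega(T)\le\bar C\int\omega\,d\wh H+o(1)$. In the limit, A2 gives $\int\omega\,dH_0\le C\int\omega\,d\Pi$. So $\omega_0=dH_0/d\Pi$ exists, is bounded, and vanishes at the atoms of $\Pi$.

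Now let $\omega>0$. We have
\[
 \int_0^t\omega\star\wh h\ \to\ H_\omega(t):=\int_{[0,t)}\omega\,d\Pi+\omega(t)\{H(t)-\Pi[0,t)\},
\]
because $\{\omega-\omega(t)\}1_{[0,t]}$ is continuous. The inequality $\Phi(\beta_0,\omega\star\wh h)\le\Phi(\wh\tau)$ gives $P_n\{l(\beta_0,\omega\star\wh h)-l(\wh\tau)\}\le o(1)$. The summands are uniformly bounded, since $\omega^{\wh h}$ is bounded above and away from zero. As $dH_0\le C\,d\Pi$, for each $\eps>0$ we eventually have $\wh H(I)\ge c\eps$ for all intervals with $H_0(I)\ge\eps$. So outside the event $\{\delta^I=1,H_0(I)<\eps\}$, whose probability vanishes with $\eps$, the summands are within $o(1)$ of a fixed Glivenko--Cantelli class. Consequently
\[
 E\Big[\delta\{X(\beta_0-\beta)+\log\omega(T)\}-e^{X\beta_0}H_\omega(T)+e^{X\beta}H(T)+\delta^I\log\frac{1-\exp\{-e^{X\beta_0}H_\omega(I)\}}{1-\exp\{-e^{X\beta}H(I)\}}\Big]\le0,
\]
where $H(I)=H(T')-H(T)$, and likewise for $H_\omega$.

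Let $\omega\to\omega_0+\eps$ $\Pi$-almost everywhere, with $\eps\le\omega\le C$. Then $H_\omega\to H_0+\eps H$ pointwise. Put $S(t|X)=\exp\{-e^{X\beta}H(t)\}$. For a censored observation, let $\mathcal L$ be the ratio of its probabilities under $S$ and $S_0$. For an event time, let
\[
 \mathcal L=\frac{e^{X\beta}S(T|X)}{\omega_0(T)e^{X\beta_0}S_0(T|X)} .
\]
The limiting integrand is at least $-\log\mathcal L-C\eps$, so $E\log\mathcal L\ge0$. The measure $\omega_0^{-1}dH_0$ is at most the continuous part of $\Pi$. Hence for $t_1<t_2$,
\begin{equation}\label{sub}
 \int_{t_1}^{t_2}e^{X\beta}S(t|X)\,\omega_0^{-1}dH_0\le S(t_1|X)-S(t_2|X).
\end{equation}
Summing over the intervals of the scheme gives $E\mathcal L\le1$. Thus $E(\mathcal L-1-\log\mathcal L)\le0$, and $\mathcal L=1$ almost surely.

The observations censored at $1$ now give $e^{X\beta}H(1)=e^{X\beta_0}H_0(1)$ almost surely. By A1, $\beta=\beta_0$ and $H(1)=H_0(1)$. By A2, the event times show that the left side of (\ref{sub}) equals $S_0(t_1|X)-S_0(t_2|X)$. So $S-S_0$ is nonincreasing and vanishes at $0$ and $1$, whence $H=H_0$. \qed

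\section{Proof of Theorem \ref{t2}}\label{appD}
For $r\in(0,1]$ and $t\in[0,1]$ define the local scale
\[
 b(t)=\min\{b\ge\Delta:\ b^4\ge\mu(h_0(t)+r/b)\},\qquad\bar b=\sup_tb(t).
\]
Either $b(t)=\Delta$, or $b(t)^4\le2\mu\|h_0\|_\infty$, or $b(t)^5\le2\mu r$. Therefore
\begin{equation}\label{bb}
 \bar b^{\,s+1}\le C(\vartheta+\vartheta^{4/5})\,r,\qquad\text{where }\vartheta=(\Delta+\mu^{1/4})^{s+1}/r .
\end{equation}
The next lemma is deterministic.

\begin{lem}\label{loc}
Assume B1. There are constants $K_0$ and $C$ with the following property. Let $K\ge K_0$ and $r\in(0,1]$, and suppose that
\begin{enumerate}
\item[(i)] $\|\wh H-H_0\|_\infty\le r$;
\item[(ii)] $\bar b\le1$ and $L(4K)^s\bar b^{\,s+1}\le K^{-2}r$;
\item[(iii)] $|\mathcal S(f)-\int\rho f(h_0-\wh h)|\le K^{-4}r\|f\|_V$ whenever $f$ vanishes outside an interval of length $4K\bar b$.
\end{enumerate}
Then for every $t\in[0,1]$,
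\[
 \Big|\mathcal S(1_{(0,t]})-2\mu\int_0^t\wh h''^2\Big|+\Delta\,|\wh h(t)-h_0(t)|\le CK^{-1/2}r .
\]
\end{lem}
\pf Constants in this proof do not depend on $K$, $r$ or $t$.

\emph{Step 1: rescaling.} Fix $t$, and put $b=b(t)$, $Q=Q(t)=h_0(t)+r/b$, $M=bQ/r$ and $\kappa=\mu Q/b^4$. Then $\kappa\le1$, and either $\kappa=1$ or $b=\Delta$. Use the variable $x=(t'-t)/b$, and let
\[
 y(x)=(b/r)\,\wh h(t+bx),\qquad y_0(x)=(b/r)\,h_0(t+bx),
\]
so that $M=1+y_0(0)$. Integrals are over the image of $[0,1]$, and cells now have length at most $1$. If directions $v$ are scaled like $y$, then (\ref{k1}) and (\ref{k2}) hold with $(\mathcal S,\wh h,\mu)$ replaced by $(\mathcal S/r,y,\kappa/M)$.

Let $\eps=K^{-2}$, let $\ell$ be the rescaled $\ell_t$, and put $y_*=\ell+2\eps$ and $p_*=y_*(0)$. By B1 and (ii), $\eps\le y_*-y_0\le3\eps$ on $[-4K,4K]$. The affine function $y_*$ is therefore positive on this whole interval, so
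\begin{equation}\label{reg}
 |y_*'|\le\frac{p_*}{4K},\qquad \frac{p_*}2\le y_*\le\frac{3p_*}2\ \text{ on }[-2K,2K],\qquad \eps M\le p_*\le M\le p_*+1 .
\end{equation}
Put $w=y_*-y$. This is a spline with $w''=-y''$.

\emph{Step 2: comparison of nearby centres.} Define
\[
 Z(t)=\kappa\int_{|x|\le1}y''^2=\frac{\mu Q(t)b(t)}{r^2}\int_{|t'-t|\le b(t)}\wh h''^2,\qquad \Lambda^2=1+\sup_tZ(t)<\infty .
\]
Let $t'\in[0,1]$ and $|t'-t|\le2Kb$. By (\ref{reg}), $Q/2\le h_0(t')+r/b\le3Q/2$. It follows that $b(t')\ge b/2$. This is clear if $b=\Delta$; otherwise $b^4=\mu Q$, and no number below $b/2$ satisfies the inequality defining $b(t')$. Hence $Q(t')b(t')=h_0(t')b(t')+r\ge Qb/4$. So $\kappa\int y''^2$ over the unit interval centred at the image of $t'$ is at most $4Z(t')\le4\Lambda^2$.

\emph{Step 3: block energies.} Group consecutive cells into blocks of length between $1$ and $3$. Let $W_j$ be the blocks contained in $[-2K,2K]$. There are at most $4K$ of them, and they cover the part of the domain where $|x|\le K+d$. Put $\gamma=\min\{1/2,\inf\rho/(2\bar C)\}$ and $y_\gamma=y+\gamma w=(1-\gamma)y+\gamma y_*$. Since $y\ge0$, (\ref{reg}) shows that on these blocks
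\begin{equation}\label{yg}
 c(p_*+|w|)\le y_\gamma\le C(p_*+|w|),\qquad M|w|/y_\gamma\le C(1+|w|).
\end{equation}
Define
\[
 \alpha_j=\|w\|_{W_j}+\|w'\|_{W_j},\qquad E_j=\int_{W_j}\big(Mw^2/y_\gamma+\kappa w''^2\big).
\]
We have
\begin{equation}\label{sob}
 \alpha_j\le C\sup_{x,x'\in W_j}\Big|\int_x^{x'}w\Big|+C\Big(\kappa\int_{W_j}w''^2\Big)^{1/2}.
\end{equation}
If $b=\Delta$, this is equivalence of norms for polynomials on cells of length at least $1/c_0$. If $\kappa=1$, subtract a tangent line from $w$, bound the remainder by the Cauchy--Schwarz inequality, and use equivalence of norms for affine functions.

By (i), the supremum in (\ref{sob}) is at most $2+9\eps$. In particular $\int_{W_j}y_\gamma\le CM$, so $(\int_{W_j}|w|)^2\le CM\int_{W_j}w^2/y_\gamma$. Together with Step 2, (\ref{yg}) and (\ref{sob}), these facts give
\begin{equation}\label{apr}
 \alpha_j\le C\Lambda,\qquad E_j\le C\Lambda^2,\qquad\alpha_j^2\le CE_j .
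\end{equation}

\emph{Step 4: a feasible direction.} Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Put
\[
 \omega(x)=\chi(x/K)^2,\qquad\chi_j=\min_{x\in W_j}\chi(x/K),\qquad\eta_j=\chi_j/K+K^{-2}.
\]
Within distance $d$ of $W_j$ we have $|\omega'|+|\omega''|\le C\eta_j$. The spline $v=\omega\star w$ has coefficients $\omega(\xi_u)\{y_*(\xi_u)-y_u\}$, so it is feasible whatever the active set may be. The coefficients of $y_*$ that act on the blocks are positive. On the blocks define
\[
 \omega_*=\omega^{y_*},\qquad\zeta=\omega_*-\omega^y,\qquad f=\omega_*w/y_\gamma+\zeta,
\]
and put $f=0$ elsewhere. Then $v=\omega_*y_*-\omega^yy=\omega_*w+\zeta y$, and so
\begin{equation}\label{gap}
 v-fy=\gamma\,\omega_*w^2/y_\gamma\ge0 .
\end{equation}

Let $\Gamma\subset W_j$ be a cell. Lemma \ref{spl} gives $|\zeta|\le C\eta_j$ on $\Gamma$. Also $\zeta y_*=v-\omega^yw=\sum_u\{\omega(\xi_u)-\omega^y\}w_uB_u$, so $|\zeta|\le C\eta_j\|w\|_\Gamma/p_*$ by (\ref{bs}). Combining the two bounds,
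\[
 |\zeta|\le C\eta_j\frac{\|w\|_\Gamma}{p_*+\|w\|_\Gamma}\quad\text{on }\Gamma .
\]
As $w$ is a polynomial on $\Gamma$, we have $|\Gamma|\,\|w\|_\Gamma^2\le C\int_\Gamma w^2$. With (\ref{yg}) and (\ref{apr}), this gives
\begin{equation}\label{ze}
 M\int_{W_j}|\zeta w|\le C\eta_jE_j,\qquad M|f|\le C\Lambda .
\end{equation}

We also need the variation of $f$. On the union of the blocks, Lemma \ref{spl} and (\ref{apr}) bound the $V$-norms of $\omega_*$ and $\omega^y$ by $C$, and those of $v$ and $w$ by $CK\Lambda$. The $V$-norm of $1/y_*$ is at most $C/p_*$. Moreover $(w/y_\gamma)'=(w'y_*-wy_*')/y_\gamma^2=O(\Lambda/p_*)$. Writing $\zeta=(v-\omega^yw)/y_*$ and using $M/p_*\le K^2$, we obtain
\begin{equation}\label{fv}
 M\|f\|_V\le CK^3\Lambda .
\end{equation}

\emph{Step 5: the energy inequality.} Apply (\ref{k1}) to $(v,f)$ and multiply by $M$. By (iii), (\ref{gap}) and (\ref{fv}),
\[
 M\int\rho f(y_0-y)+2\kappa\int w''v''\le\bar C\gamma M\int\omega_*w^2/y_\gamma+C\Lambda/K .
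\]
By (\ref{ze}), replacing $y_0-y$ by $w$ costs at most $C\eps K\Lambda=C\Lambda/K$. Inserting the definition of $f$ and using the choice of $\gamma$,
\[
 \frac{\inf\rho}2\,M\int\omega_*w^2/y_\gamma+2\kappa\int w''v''\le C\sum_j\eta_jE_j+C\Lambda/K .
\]
On $W_j$, Lemma \ref{spl} gives $\omega_*\ge\chi_j^2-C\eta_j$ and $|v''-\omega w''|\le C\eta_j\alpha_j$. Also $\kappa\alpha_j\int_{W_j}|w''|\le CE_j$, by (\ref{apr}) and $\kappa\le1$. Hence
\[
 \sum_j\chi_j^2E_j\le C\sum_j\eta_jE_j+C\Lambda/K .
\]
Now $C\eta_j\le\chi_j^2/2+C'K^{-2}$ and $\sum_jE_j\le CK\Lambda^2$, so $\sum_j\chi_j^2E_j\le C\Lambda^2/K$. For large $K_0$, the blocks meeting $[-d-1,d+1]$ have $\chi_j=1$. Thus $Z(t)\le C\Lambda^2/K$. This holds for every $t$, so $\Lambda^2\le1+C\Lambda^2/K$, and $\Lambda^2\le2$ if $K_0$ is large. We conclude that
\begin{equation}\label{small}
 \alpha_j^2+E_j\le C/K\quad\text{for all blocks meeting }[-d-1,d+1].
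\end{equation}
In particular $|y-y_0|\le CK^{-1/2}$ for $|x|\le d+1$. Since $b\ge\Delta$, the value at $x=0$ gives the stated bound for $\wh h(t)-h_0(t)$.

\emph{Step 6: the score of an indicator.} Fix a smooth $g$ with values in $[0,1]$, equal to $1$ for $x\le-1$ and to $0$ for $x\ge1$. The function $g^y-1(x\le0)$ has bounded $V$-norm and vanishes for $|x|>d+1$. By (iii) and Step 5,
\[
 |\mathcal S(g^y)-\mathcal S(1_{(0,t]})|\le CK^{-1/2}r .
\]
By (\ref{k2}), $\mathcal S(g^y)/r=(2\kappa/M)\int y''(g\star y)''$. For $|x|>d+1$ we have $(g\star y)''=1(x\le0)y''$. For $|x|\le d+1$, Lemma \ref{spl}, (\ref{reg}) and (\ref{small}) give $|(g\star y)''|\le|y''|+CM$. Therefore
\[
 \Big|\frac{\mathcal S(g^y)}r-\frac{2\kappa}M\int_{x\le0}y''^2\Big|\le C\kappa\int_{|x|\le d+1}(y''^2+|y''|)\le CK^{-1/2}.
\]
Finally, $(2\kappa/M)\int_{x\le0}y''^2=(2\mu/r)\int_0^t\wh h''^2$. \qed

\noindent\emph{Part (1).} Theorem \ref{t1} gives $D_n=o_p(1)$. Take $r=r_n$. For each fixed $K$, the hypotheses of Lemma \ref{loc} hold with probability tending to one, by B2, (\ref{bb}) and (\ref{lin2}). Hence
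\begin{equation}\label{res}
 \sup_t\Big|\mathcal S(1_{(0,t]})-2\mu\int_0^t\wh h''^2\Big|+\Delta\|\wh h-h_0\|_\infty=o_p(r_n).
\end{equation}
The map $g\mapsto\mathcal S(g)-2\mu\int g\wh h''^2$ is integration against a finite signed measure on $(0,1]$, and (\ref{res}) bounds the distribution function of this measure. So the map is $o_p(r_n)$ uniformly on bounded subsets of $V$. Also $P_n\dot l_{\wh\tau}[\ba,0]=0$ with probability tending to one, because $\wh\beta$ is then interior to $B$. Taking $(\ba,g)=\sigma^{-1}[\bc,f]$ in (\ref{lin1}) gives the claimed expansion with remainder $o_p(r_n)$. Taking the supremum over $\mathcal U$ gives $r_n\le O_p(n^{-1/2})+C\mu\wh J+o_p(r_n)$. Hence $r_n=O_p(n^{-1/2}+\mu\wh J)$, as required.

\medskip\noindent\emph{Part (2).} Sufficiency follows from part (1). Conversely, (\ref{eff}) gives $r_n=O_p(n^{-1/2})$. Inserting (\ref{eff}) with $(\bc,f)=\sigma[0,g]$ in (\ref{lin1}) yields
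\begin{equation}\label{nec}
 \sup_{\|g\|_V\le1}|\mathcal S(g)|=o_p(n^{-1/2}).
\end{equation}
Since $\mathcal S(1)=2\mu\wh J$, we get $\lambda\wh J=o_p(\sqrt n)$. This direction does not use B1 or B2.

\medskip\noindent\emph{Part (3).} The first claim follows from (\ref{res}) and $m\ge1/\Delta$. For the second, note that $H_0(A_j)=H_0(1)/k+O_p(n^{-1/2})$ uniformly in $j$. Let $\mathcal G$ be the space of pairs $(\ba,g)$ with $g$ constant on each $A_j$, and put $\|(\ba,g)\|_0^2=E\,\dot l_0[\ba,g]^2$. By Lemma \ref{op}(3) and the Cauchy--Schwarz inequality, $|\ba|+\|g\|_V\le Ck\|(\ba,g)\|_0$ on $\mathcal G$, with probability tending to one. The scores are bounded on $\mathcal U$, so Lemma \ref{lin}, Lemma \ref{op}(5) and (\ref{info}) give, uniformly on $\mathcal G$,
\begin{align*}
 P_n\dot l_{\wh\tau}[\ba,g]^2&=\|(\ba,g)\|_0^2\,\{1+O_p(k^2n^{-1/2})\},\\
 \bc^T\ba+\int fg\,d\wh H&=E\,\tilde l[\bc,f]\,\dot l_0[\ba,g]+O_p(kn^{-1/2})\|(\ba,g)\|_0 .
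\end{align*}
Now $\wh\Sigma[\bc,f]$ is the supremum over $\mathcal G\setminus\{0\}$ of $(\bc^T\ba+\int fg\,d\wh H)^2/P_n\dot l_{\wh\tau}[\ba,g]^2$. Up to $o_p(1)$, it is therefore the squared $L^2$ norm of the projection of $\tilde l[\bc,f]$ on $\dot l_0[\mathcal G]$. The functions $g_{\bc,f}$ are bounded in $V$, so their squared $L^2(H_0)$ distance from the step functions is at most $C\max_jH_0(A_j)=o_p(1)$. Lemma \ref{op}(3) completes the proof. \qed

\section{Proof of Theorem \ref{t3}}\label{appE}
For $j\le2$, the $j$th derivative of $|t|^s\sin\log|t|$ is $O(|t|^{s-j})$. Multiplying this function by a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-6/5,6/5]$, and adding $2$, gives an extension satisfying B1. The hazard in part (2) satisfies B1 with $s=2$.

Assume efficiency. By (\ref{info}), $E\,\tilde l[0,1_A]^2=\int_Ag_{0,1_A}dH_0\le CH_0(A)$ for every interval $A$. The Donsker property then gives
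\begin{equation}\label{mod}
 \sup_{|A|\le b_n}|\wh H(A)-H_0(A)|=o_p(n^{-1/2})\quad\text{whenever }b_n\to0 .
\end{equation}

\emph{The knots.} In part (1), rescale the first cell $[0,\Delta_1]$ to $[0,1]$. Then $h_0-2$ becomes $\Delta_1^sx^s\sin(\log x+\log\Delta_1)$, while $\wh h$ is a polynomial of degree less than $d$. In the norm $\sup_x|\int_0^x\cdot\,|$, the distance from $x^s\sin(\log x+\phi)$ to these polynomials is positive, continuous and periodic in $\phi$. So the supremum in (\ref{mod}), with $b_n=\Delta$, is at least $c\Delta^{s+1}$.

In part (2), consider the quadratic B-spline whose two inner knots are $1/2\pm\Delta/2$. Its coefficient in $h_0$ is $(-\Delta/2)(\Delta/2)=-\Delta^2/4$, while its coefficient in $\wh h$ is nonnegative. By (\ref{bs}) and equivalence of norms on the middle cell, the same supremum is at least $c\Delta^3$. In both parts, (\ref{mod}) gives $\Delta^{s+1}=o(n^{-1/2})$.

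\emph{The smoothing parameter.} Suppose that $\mu^{(s+1)/4}\ge cn^{-1/2}$ along a subsequence. Take $K=K_0$ and $r=R\mu^{(s+1)/4}$, where $R$ is a constant. For $R$ large, (\ref{bb}), (\ref{lin2}) and $D_n=O_p(n^{-1/2})$ show that the hypotheses of Lemma \ref{loc} eventually hold with probability at least $1/2$. We can thus choose one sample for each $n$ so that these hypotheses hold, and so that the suprema in (\ref{nec}) and (\ref{mod}), with $b_n=\bar b$, are $o(r)$.

Use the notation of the proof of Lemma \ref{loc} at $t=0$. Since $h_0(0)>0$, we have $b\ge c\mu^{1/4}\gg\Delta$. So $\kappa=1$, the rescaled cell lengths tend to zero, and $b^{s+1}/r$ is bounded above and away from zero. The function $y_0-\ell$ equals $(b^{s+1}/r)x^s\sin(\log x+\log b)$ in part (1) and $(b^3/r)x^2$ in part (2). Along a further subsequence it converges uniformly on $(0,1]$ to a function $z$ that is not affine.

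By (\ref{small}), $y-\ell$ is bounded in the Sobolev space $W^{2,2}(0,1)$. By (\ref{mod}), the integrals of $y-y_0$ over subintervals of $[0,1]$ tend to zero. Hence $z\in W^{2,2}(0,1)$, and $y-\ell\to z$ weakly in that space and uniformly. As $h_0$ is bounded away from zero near $0$ and $b/r\ge c$, we have $y_0\ge cM$ on $[0,1]$. So eventually $y\ge cM$ and $|y'|\le CM$ there. By (\ref{bs}), all coefficients of $y$ acting on the cells inside $[0,1]$ are then positive.

Let $g$ be smooth with compact support in $(0,1)$. Approximate it uniformly by splines of order $d-2$ supported in a fixed compact subset of $(0,1)$, and integrate twice from the right. This gives splines $v$ that vanish for $x\ge1-c$ and satisfy $v''\to g$ uniformly. Both $\pm v$ are feasible and $\|v/y\|_V\le C/M$. By (\ref{k2}) and (\ref{nec}),
\[
 2\int y''v''=M\mathcal S(v/y)/r\to0 .
\]
So $\int z''g=0$ for every such $g$, and $z$ is affine. This contradiction proves B2. \qed

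\section{Proof of Corollary \ref{cor}}\label{appF}
By A4, $1/m\le\Delta\le C/m$. Case (1) is immediate from Theorem \ref{t2}.

In case (2), B2 holds and we must bound $\lambda\wh J$. Let $h_*=\sum_u\{h_0(\xi_u)+Ld^2\Delta^2\}B_u$, which has nonnegative coefficients. Since $\sum_u\ell_t(\xi_u)B_u=\ell_t$, B1 and (\ref{bs}) give $0\le h_*-h_0\le C\Delta^2$ and $J(h_*)\le C$. Raising a hazard by at most $\eps$ lowers $l$ by at most $C\eps$. So $\Phi(\wh\tau)\ge\Phi(\beta_0,h_*)$ implies
\begin{equation}\label{bas}
 \lambda\wh J\le C(\lambda+n\Delta^2)+nP_n\{l(\wh\tau)-l(\beta_0,h_0)\}.
\end{equation}

We bound the last term by upper brackets, in the manner of Wong and Shen (1995). By (\ref{Hb}) we may assume $\wh H(1)\le C$. For $A=1,2,4,\dots$, the class $\{h\ge0:H(1)\le C,\ J(h)\le A^2\}$ has supremum norm $\eps$-entropy at most $C(A/\eps)^{1/2}$ (Birman and Solomjak, 1967). Take $\eps=A^{1/3}n^{-2/3}$. Round $\beta$ to a grid of mesh $1/n$, and then replace $h$ by an upper bracket within $2\eps$ of it. This lowers $nP_nl$ by at most $C(An)^{1/3}$ and leaves at most $\exp\{C(An)^{1/3}\}$ parameter values. The likelihood ratio of each has mean at most one. By Markov's inequality and a union bound, the log-likelihood ratio is at most $C'(An)^{1/3}$ over the whole class, except with probability $\exp\{-(An)^{1/3}\}$. The sum of these probabilities over $A$ tends to zero.

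Hence, with probability tending to one, (\ref{bas}) and Young's inequality give
\[
 \lambda\wh J\le C(\lambda+n\Delta^2)+Cn^{1/3}(1+\wh J)^{1/6}\le C\big(\lambda+n\Delta^2+n^{1/3}+n^{2/5}\lambda^{-1/5}\big)+\tfrac12\lambda\wh J .
\]
Each term in the last bracket is $o_p(\sqrt n)$, so Theorem \ref{t2}(2) applies.

In case (3), $\lambda\wh J\le m/2=o_p(\sqrt n)$, and Theorem \ref{t1} gives $\|\wh H-H_0\|_\infty=o_p(1)$. The function $\wh H$ is within $\wh J^{1/2}$ of a polynomial of degree at most two, and $H_0$ is not such a polynomial. Thus $1/\wh J=O_p(1)$ and $\lambda=O_p(m)=o_p(n^{1/3})$. So B2 holds and Theorem \ref{t2}(2) applies. \qed

\end{document}
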